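# Minimax Rates of Multi-Penalty Regularization for Every Noise Level and Every Amount of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A second penalty is added to regularized least squares in order to exploit unlabeled data, yet the known optimal rates for multi-penalty regularization do not depend on the amount of such data. We determine the minimax rate, up to constants, as a joint function of the number of labels, the number of inputs and the noise level. The result holds for bounded kernels under a general source condition and polynomial eigenvalue decay, in all norms between the RKHS norm and the $L^2$ norm. Not knowing the marginal distribution amounts to replacing the index function $\phi$ by an explicit larger function $\phi_n$. A two-penalty scheme attains the rate with high probability, losing a logarithmic factor only at the smallest noise levels. A multilevel version attains it in mean square with no loss. At a fixed noise level we recover the known rate, without saturation. At low noise the rate is polynomially faster, and unlabeled data can give a further polynomial gain that no supervised method achieves.

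**Keywords:** Learning theory, Multi-penalty regularization, Semi-supervised learning, General source condition, Minimax rates.

**Mathematics Subject Classification:** 68T05, 68Q32, 62G08.

## 1 Introduction

Let $\rho$ be an unknown probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y\mid x]$. We observe pairs $(x_i,y_i)_{i=1}^m$ from $\rho$ and inputs $x_{m+1},\dots,x_n$ from $\rho_X$, all independent. The case $n=m$ is supervised learning. Over a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, multi-penalty regularization estimates $f_\rho$ by

$$f_{\mathbf z}=\operatorname*{argmin}_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2\Big\}.\tag{1}$$

In the manifold regularization of Belkin et al. [2], the operator $B$ comes from a graph on all $n$ inputs.

Caponnetto and De Vito [3] obtained optimal rates for a single penalty. Rastogi [1, Theorem 2.1] treated (1) for bounded outputs, a source condition with index function $\phi$, and eigenvalues of the integral operator $L_K$ of order $j^{-b}$. If $0\le s\le\frac12$ and $t^{1-s}/\phi(t)$ is nondecreasing, that theorem gives, with confidence $1-\delta$,

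$$\|L_K^s(f_{\mathbf z}-f_\rho)\|_K\le C\lambda_0^s\phi(\lambda_0)\log\frac4\delta,\qquad\lambda_0=\Psi^{-1}(m^{-1/2}),\quad\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t).\tag{2}$$

Guo et al. [4] and Rastogi and Sampath [5] analyzed distributed and subsampled versions. These analyses treat the second penalty as a perturbation, and it does not improve the rate. Spectral methods reach (2) for smoother targets [6, 7]. Gupta and Sivananthan [8] removed the usual structural restrictions on $\phi$.

The rate (2) is optimal when the noise level $\sigma>0$ is fixed and $m\to\infty$. Blanchard and Mücke [7] track $\sigma$, but note that their result does not apply when $\sigma$ varies with $m$. Low-noise bounds for ridge regression and stochastic gradient descent appear in [9, 10, 11, 12]. To our knowledge, under the assumptions of [1] the best of these give an $L^2$ error of order $1/m$, even for $\sigma=0$. Faster rates under additional assumptions on the eigenfunctions are given in [13, 14], and they saturate as the smoothness grows. Pathak et al. [15] characterize the minimax risk when the marginal is known. Singh et al. [16] and Niyogi [17] prove that unlabeled data help in cluster and manifold models.

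We determine the rate for all $m$, $n$ and $\sigma$. Define

$$\phi_n(u)=\max\Bigg\{\phi(u),\ \max_{1/n\le t\le1}\frac{\phi(t)}t\sqrt{\frac{\min\{t,u^{1-1/b}\}}n}\Bigg\},\qquad\Psi_n(u)=u^{\frac12+\frac1{2b}}\phi_n(u),\tag{3}$$

$$\lambda_*=\min\big\{u\in[1/m,1]:\ \Psi_n(u)\ge\sigma/\sqrt m\big\}.\tag{4}$$

**The minimax error in the norm $\|L_K^s\cdot\|_K$ is of exact order $\lambda_*^s\phi_n(\lambda_*)$.** Theorem 2.1 strengthens (2) for the scheme (1) with a suitable $B$. Theorem 2.2 is a lower bound for all estimators, and Theorem 3.1 matches it in every regime. The upper bounds hold for every bounded kernel. The lower bound holds for one fixed kernel, so optimality is meant in the worst case over kernels.

For example, let $\phi(t)=t^r$ with $r\ge1$, and let $\sigma=0$. The optimal $L^2$ error is $m^{-3/2+1/(2b)}$ without unlabeled data. It falls to $m^{-r-1/2}$ exactly when $n\gtrsim m^{2r-1+1/b}$.

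Several ideas are borrowed. Modifying the norm or the spectrum of a kernel with unlabeled data is done in [18, 19, 20]; the spectrally transformed kernel regression of Zhai et al. [20] is the closest method to ours. The pointwise effective dimension is used in [1]. Section 3 adapts the multilevel idea of Krieg [21] and the leave-one-out arguments of Koren and Levy [22] and Mourtada and Rosasco [11]. The lower bound uses Assouad's method [23].

### 1.1 Mathematical Preliminaries and Notations

Let $K$ be a bounded measurable kernel with separable RKHS, for instance a Mercer kernel on a compact metric space. After rescaling, $K(x,x)\le1$, so $|f(x)|\le\|f\|_K$. Unmarked norms and inner products are those of $\mathcal H_K$ and its operators. We write $K_x=K(x,\cdot)$ and $T=L_K=E[K_x\otimes K_x]$. The positive eigenvalues of $T$ are $1\ge t_1\ge t_2\ge\cdots$.

**Definition 1.1.** For $\mathbf x=(x_i)_{i\le m}$ put $S_{\mathbf x}^*\mathbf c=\frac1m\sum_ic_iK_{x_i}$ and $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. The operator $T_{\mathbf x'}$ is the same average over $\mathbf x'=(x_i)_{i\le n}$. For $\lambda>0$ put
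$$\mathcal N_x(\lambda)=\langle K_x,(T+\lambda)^{-1}K_x\rangle\le1/\lambda,\qquad\mathcal N(\lambda)=E\,\mathcal N_x(\lambda).$$

**Assumption 1 (Source condition).** $f_\rho=\phi(T)g$ with $\|g\|\le R$. The function $\phi$ is continuous and nondecreasing on $[0,1]$ and vanishes exactly at $0$. For some integer $p\ge1$, the function $t^p/\phi(t)$ is nondecreasing.

**Assumption 2 (Polynomial decay).** $\alpha j^{-b}\le t_j\le\beta j^{-b}$ for all $j$, where $b>1$.

**Assumption 3 (Noise level).** The noise $\eta=y-f_\rho(x)$ satisfies $E[|\eta|^k\mid x]\le\frac12k!\,\sigma^k$ for all integers $k\ge2$.

We denote this class of measures by $\mathcal P_{\phi,b}(\sigma)$. The index functions in (2) satisfy Assumption 1 with $p=1$, and $|y|\le M$ implies Assumption 3 with $\sigma=M$. Throughout, $n\ge m\ge1$ and $0\le\sigma\le\phi(1)\sqrt m$, so $\lambda_*$ is well defined. Constants $C$ depend only on $R,\phi(1),p,\beta,b$, and never on $m,n,\sigma,s,\delta$ or the kernel.

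Comparison with an integral gives $\mathcal N(\lambda)\le\frac b{b-1}(\beta/\lambda)^{1/b}$. In (3), a value $t\le u$ contributes at most $\phi(t)/\sqrt{nt}\le\phi(u)$. Hence

$$\phi(u)\le\phi_n(u)\le\max\{\phi(u),\ \phi(1)/\sqrt{nu}\}.\tag{5}$$

Directly from (3), for $c\ge1$, $cu\le1$ and $k\le n$,

$$\phi_k(cu)\le\max\big\{c^p,\sqrt{cn/k}\big\}\,\phi_n(u).\tag{6}$$

Spectral calculus gives

$$\|T^sv\|\le\lambda^{s-1/2}\|(T+\lambda)^{1/2}v\|,\qquad0\le s\le\tfrac12.\tag{7}$$

**Learning Scheme.** For $\lambda\in(0,1]$ we use (1) with $\lambda_1\ge0$ and

$$\lambda_2=\lambda,\qquad B=\Big(I+\frac{T_{\mathbf x'}}{2p\lambda}\Big)^{-p}.\tag{8}$$

This penalizes the directions that carry little energy on the observed inputs. The unique minimizer is
$$f_{\mathbf z}=(T_{\mathbf x}+\lambda_1+\lambda B^2)^{-1}S_{\mathbf x}^*\mathbf y,$$
which lies in the span of $K_{x_1},\dots,K_{x_n}$. Since $(1+a)^{-k}\ge1-ka$ for $a\ge0$,

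$$0\preceq B\preceq I,\qquad I-B\preceq\frac{T_{\mathbf x'}}{2\lambda},\qquad\lambda B^2\succeq\lambda-T_{\mathbf x'}.\tag{9}$$

We use two published inequalities.

**(B1)** [3, Proposition 2]. Let $W_1,\dots,W_k$ be i.i.d. in a separable Hilbert space, with $E\|W-EW\|^l\le\frac12l!\,v^2L^{l-2}$ for all $l\ge2$. This holds in particular if $\|W\|\le L/2$ and $E\|W\|^2\le v^2$. Then, with confidence $1-\delta$,
$$\Big\|\frac1k\sum_iW_i-EW\Big\|\le2\Big(\frac Lk+\frac v{\sqrt k}\Big)\log\frac2\delta.$$

**(B2)** [24, Theorem 7.7.1], extended to Hilbert spaces as in [25, Section 3.2]. Let $Z_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le L$ and $\sum_iEZ_i^2\preceq U$. Put $v=\|U\|$. For $\tau\ge\sqrt v+L/3$,
$$\operatorname{Prob}\Big\{\Big\|\sum_iZ_i\Big\|>\tau\Big\}\le\frac{8\operatorname{Tr}U}v\exp\Big(-\frac{\tau^2/2}{v+L\tau/3}\Big).$$

## 2 Convergence Analysis

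Proposition 2.1 estimates the second penalty at $f_\rho$, which is where $\phi_n$ arises. Proposition 2.2 bounds the error of the scheme. We then derive the upper and lower rates.

For $\lambda\in(0,1]$ set $\mu=2p\lambda$, $Q=\mu(T+\mu)^{-1}$, and $h_k=(T+\mu)^{-1}Q^kf_\rho$ for $0\le k<p$. Put
$$H(\lambda)=\max_k\|h_k\|,\qquad V(\lambda)^2=\max_k\ \mu\,E\big[\mathcal N_x(\mu)h_k(x)^2\big].$$

**Proposition 2.1.** *Under Assumptions 1 and 2, the operator (8) satisfies*

$$\|Bf_\rho\|\le C\phi(\lambda)+\sum_{k=0}^{p-1}\mu\big\|(T_{\mathbf x'}+\mu)^{-1}(T_{\mathbf x'}-T)h_k\big\|.\tag{10}$$

*If $n\lambda\ge1$, then*

$$\frac{V(\lambda)}{\sqrt n}+\frac{H(\lambda)}n\le C\phi_n(\lambda).\tag{11}$$

*Proof.* Let $\tilde Q=\mu(T_{\mathbf x'}+\mu)^{-1}$, so that $B=\tilde Q^p$ and $\|\tilde Q\|\le1$. We have
$$\tilde Q^p-Q^p=\sum_{k=0}^{p-1}\tilde Q^{p-1-k}(\tilde Q-Q)Q^k,\qquad\tilde Q-Q=\tilde Q(T-T_{\mathbf x'})(T+\mu)^{-1}.$$
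Since $\phi(t)\le\max\{1,(t/\lambda)^p\}\phi(\lambda)$, also $\|Q^pf_\rho\|\le(2p)^pR\phi(\lambda)$. This proves (10).

Put $w=\lambda^{1-1/b}\ge\lambda$. Split $h_k=h'+h''$ with $h'=\mathbf 1_{[0,w]}(T)h_k$. For $h'$ we use $\mu\mathcal N_x(\mu)\le1$. For $h''$ we use $|h''(x)|\le\|h''\|$ and $\mu\mathcal N(\mu)\le Cw$. Then
$$\mu E\big[\mathcal N_x(\mu)h_k(x)^2\big]\le2\|T^{1/2}h'\|^2+Cw\|h''\|^2\le C\sup_{0<t\le1}\frac{\phi(t)^2\min\{t,w\}}{(t+\lambda)^2}.$$
For $t\ge\lambda$ the quotient is at most $n\phi_n(\lambda)^2$, by (3). For $t<\lambda$ it is at most $\phi(\lambda)^2/\lambda\le n\phi(\lambda)^2$. This bounds $V(\lambda)$.

Next, $\|h_k\|\le R\sup_t\phi(t)/(t+\lambda)$. For $t<\lambda$ the quotient is at most $n\phi(\lambda)$. For $t\ge\lambda$ we have $\min\{t,w\}\ge1/n$, so (3) gives $\phi(t)/t\le n\phi_n(\lambda)$. This bounds $H(\lambda)$. □

**Proposition 2.2.** *Let $\rho\in\mathcal P_{\phi,b}(\sigma)$, $\lambda\in(0,1]$ and $0<\delta<1$. Suppose that $\mathcal N_x(\lambda)\le N$ almost surely, where $N\ge1$ and $m\ge76N\log(64N/\delta)$. Then, with confidence $1-\delta$, for all $0\le s\le\frac12$,*
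$$\|T^s(f_{\mathbf z}-f_\rho)\|\le C\lambda^s\Big\{\phi(\lambda)+\frac{\lambda_1}\lambda+\frac{\sigma\lambda^{-\frac12-\frac1{2b}}}{\sqrt m}+\frac{V(\lambda)}{\sqrt n}+\frac{\sqrt{\lambda N}\,H(\lambda)}n\Big\}\log\frac4\delta.$$

*Proof.* Let $a_i=(T+\lambda)^{-1/2}K_{x_i}$, $\Sigma=T(T+\lambda)^{-1}$ and $Z_i=(a_i\otimes a_i-\Sigma)/m$ for $i\le m$. Then $\|Z_i\|\le N/m$ and $\sum_iEZ_i^2\preceq(N/m)\Sigma$. Raising the top eigenvalue of $\Sigma$ to $1$ gives a majorant $U$ with $\|U\|=N/m$ and $\operatorname{Tr}U/\|U\|\le2N$.

Apply (B2) with $\tau=1/6$, and repeat the argument for all $n$ inputs. Outside an event of probability at most $32Ne^{-m/(76N)}\le\delta/2$,

$$\pm(T_{\mathbf x}-T)\preceq\tfrac16(T+\lambda),\qquad\pm(T_{\mathbf x'}-T)\preceq\tfrac16(T+\lambda).\tag{12}$$

By (9) and (12),
$$A:=T_{\mathbf x}+\lambda_1+\lambda B^2\succeq T_{\mathbf x}+\tfrac12(\lambda-T_{\mathbf x'})\succeq\tfrac14(T+\lambda).$$
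Since $A(f_{\mathbf z}-f_\rho)=S_{\mathbf x}^*\boldsymbol\eta-\lambda_1f_\rho-\lambda B^2f_\rho$, it follows that

$$\|(T+\lambda)^{1/2}(f_{\mathbf z}-f_\rho)\|\le4\Big(\|(T+\lambda)^{-1/2}S_{\mathbf x}^*\boldsymbol\eta\|+\frac{\lambda_1R\phi(1)}{\sqrt\lambda}+\sqrt\lambda\,\|Bf_\rho\|\Big).\tag{13}$$

We now apply (B1) $p+1$ times, each with failure probability $\delta/(2p+2)$. For $W=\eta(T+\lambda)^{-1/2}K_x$ take $v=\sigma\sqrt{\mathcal N(\lambda)}$ and $L=\sigma\sqrt N$. As $N\le m$, the first term in the bracket of (13) is at most $C\sigma\lambda^{-1/(2b)}m^{-1/2}\log(4/\delta)$.

By (12), $T+\mu\preceq2(T_{\mathbf x'}+\mu)$. The $k$-th summand in (10) is therefore at most
$$\sqrt{2\mu}\,\|(T+\mu)^{-1/2}(T_{\mathbf x'}-T)h_k\|.$$
Apply (B1) over the $n$ inputs to $W=\sqrt\mu\,h_k(x)(T+\mu)^{-1/2}K_x$. This vector satisfies $\|W\|\le\sqrt{\mu N}H(\lambda)$ and $E\|W\|^2\le V(\lambda)^2$. Substituting in (10) and (13), and then using (7), proves the claim. □

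**Theorem 2.1.** *Let $\rho\in\mathcal P_{\phi,b}(\sigma)$ and $0<\delta<1$. Suppose that*
$$\max\Big\{\lambda_*,\ \frac{76\log(64m/\delta)}m\Big\}\le\lambda\le1,\qquad0\le\lambda_1\le\lambda\phi_n(\lambda).$$
*Then, with confidence $1-\delta$, the scheme (1), (8) satisfies, for all $0\le s\le\frac12$,*
$$\|L_K^s(f_{\mathbf z}-f_\rho)\|_K\le C\lambda^s\phi_n(\lambda)\log\frac4\delta.$$

*Proof.* Use Proposition 2.2 with $N=1/\lambda\le m$. Its last two terms are bounded by (11). Its noise term is at most $\phi_n(\lambda)$, because $\Psi_n(\lambda)\ge\sigma/\sqrt m$. □

**Remark 2.1.** Theorem 2.1 contains the rate (2). If $|y|\le M$, take $\sigma=M$ and $\lambda=\max\{1,M^2\}\lambda_0$. Then $\Psi_n(\lambda)\ge M/\sqrt m$. Since $\lambda_0\to0$ and $\lambda_0\gtrsim m^{-b/(b+1)}$, this $\lambda$ is admissible for large $m$. Moreover $(m\lambda_0)^{-1/2}=\lambda_0^{1/(2b)}\phi(\lambda_0)$, so (5) gives $\phi_n(\lambda)\lesssim\phi(\lambda_0)$. The restriction on $t^{1-s}/\phi(t)$ has disappeared. The sample size condition $\sqrt m\,\lambda\gtrsim\log(2/\delta)$ of [1, (16)] is replaced by $m\lambda\gtrsim\log(64m/\delta)$.

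**Remark 2.2.** The proof uses only the positivity and the norm of $\lambda_1I$. It may be replaced by any positive operator of norm at most $\lambda\phi_n(\lambda)$, even a data-dependent one. A graph Laplacian penalty of that size can therefore be kept in the scheme.

**Remark 2.3.** Proposition 2.2 also exploits bounds on the eigenfunctions. Let $\phi(t)=t^r$ with $r\ge1$. Then $H(\lambda)\le R$ and $V(\lambda)^2\le C\lambda^{1-1/b}$. As $N\le n$, the last two terms are at most $C\sqrt{\lambda^{1-1/b}/n}$. If the $L^2$-normalized eigenfunctions are uniformly bounded, we may take $N\asymp\lambda^{-1/b}$, and hence $\lambda\asymp(\log m/m)^b$ for fixed $\delta$. With $\sigma=\lambda_1=0$ and $n\ge\lambda^{-(2r-1+1/b)}$, the $L^2$ error is $O((\log m/m)^{b(r+1/2)})$. The noiseless ridge regression rates of [13, 14] stop at $m^{-b}$.

For the lower bound, note that $\operatorname{Tr}T\le1$. The class is thus empty unless $\alpha\le\beta$ and $\alpha\zeta(b)\le1$, where $\zeta(b)=\sum_kk^{-b}$. We assume that both inequalities are strict.

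**Theorem 2.2.** *Let $X$ be the closed unit ball of $\ell^2$ and $K(x,x')=\langle x,x'\rangle$. Suppose that $\alpha<\beta$ and $\alpha\zeta(b)<1$. There is $c=c(R,p,\alpha,\beta,b)>0$ such that, for all $m,n,\sigma$, all $0\le s\le\frac12$ and every estimator $\hat f$ based on the labeled and unlabeled data,*
$$\sup_{\rho\in\mathcal P_{\phi,b}(\sigma)}\operatorname{Prob}\Big\{\|L_K^s(\hat f-f_\rho)\|_K\ge c\,\lambda_*^s\phi_n(\lambda_*)\Big\}\ge\frac1{20}.$$
*For $s=\frac12$ the norm is that of $L^2(\rho_X)$, and $\hat f$ need not belong to $\mathcal H_K$.*

*Proof.* The idea is to tilt the masses of many rare inputs by an undetectable amount. This rotates an eigenvector of $T$ with a larger eigenvalue, and that eigenvector serves as the target.

Identify $\mathcal H_K$ with $\ell^2$, so that $K_x=x$, and write $\lambda=\lambda_*$. Fix $c_0\in(0,\frac1{16}]$ with $5c_0\le1-\alpha\zeta(b)$ and $5c_0^{1/b}\le\beta^{1/b}-\alpha^{1/b}$. There are two cases.

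- **Case A:** $\phi_n(\lambda)=\phi(\lambda)$. Put $t_*=1$ and $\varepsilon=0$.
- **Case B:** $\phi_n(\lambda)>\phi(\lambda)$. Let $t_*$ attain the inner maximum in (3) at $\lambda$; then $t_*>\lambda$. Put $\varepsilon=1/(2\sqrt{n\lambda})\le\frac12$.

In both cases set
$$d=\lceil\lambda^{-1/b}\rceil,\qquad u=c_0\lambda,\qquad t=c_0t_*\ge u,\qquad a=\min\Big\{1,\sqrt{\tfrac t{du}}\Big\},$$
$$c_1=\min\Big\{\frac12,\frac{Rc_0^p}6\Big\},\qquad z=\frac{c_1\phi_n(\lambda)}{\sqrt d}.$$

*Step 1: the marginals.* Take an orthonormal basis $e_0,\dots,e_d,e_1',e_2',\dots$ of $\ell^2$. For $\omega\in\{\pm1\}^d$, let the marginal $\pi_\omega$ put

- mass $u(1\pm\varepsilon\omega_j)$ at $x_j^\pm=(ae_0\pm e_j)/\sqrt2$, for $1\le j\le d$;
- mass $t$ at $e_0$;
- mass $\alpha\zeta(b)$ on the law of $\zeta(b)^{-1/2}\sum_k\pm k^{-b/2}e_k'$, with independent fair signs;
- the remaining mass at $0$.

This is possible because $2du+t\le5c_0$.

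The corresponding operator $T_\omega$ has eigenvalue $\alpha k^{-b}$ at $e_k'$ and leaves $F=\operatorname{span}\{e_0,\dots,e_d\}$ invariant. Let $v_\omega=d^{-1/2}\sum_j\omega_je_j$. On the span of $e_0$ and $v_\omega$ it acts as
$$\begin{pmatrix}t+dua^2&\gamma\\\gamma&u\end{pmatrix},\qquad\gamma=a\varepsilon u\sqrt d,$$
and on the rest of $F$ it equals $uI$. The matrix has trace at most $3t$ and determinant at least $tu$. Its eigenvalues therefore satisfy

$$t\le\theta_+\le3t,\qquad u/3\le\theta_-\le u.\tag{14}$$

For $\tau>0$, the number of eigenvalues of $T_\omega$ that are at least $\tau$ is at most
$$(\alpha/\tau)^{1/b}+(3c_0/\tau)^{1/b}+d(u/\tau)^{1/b}\le\big(\alpha^{1/b}+5c_0^{1/b}\big)\tau^{-1/b}\le(\beta/\tau)^{1/b}.$$
Hence $t_j\le\beta j^{-b}$. The eigenvalues at the $e_k'$ ensure $t_j\ge\alpha j^{-b}$. So Assumption 2 holds.

*Step 2: the targets.* In Case A let $f_\omega=\sqrt d\,zv_\omega$. It is an eigenvector with eigenvalue $u$, and its norm is $c_1\phi(\lambda)\le R\phi(u)$.

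In Case B let $e_0\cos\psi+v_\omega\sin\psi$ be the unit eigenvector for $\theta_+$. The angle $\psi\in(0,\pi/2)$ does not depend on $\omega$. We have
$$\gamma=(\theta_+-\theta_-)\sin\psi\cos\psi\le3t\sin\psi,\qquad\gamma^2=\varepsilon^2u\min\{du,t\}\ge\frac{c_0^2}{4n}\min\{\lambda^{1-1/b},t_*\}.$$
Together with $\phi(t)\ge c_0^p\phi(t_*)$, these give $\phi(t)\sin\psi\ge c_0^p\phi_n(\lambda)/6$. Let $f_\omega=\sqrt d\,z\,(e_0\cot\psi+v_\omega)$. It is an eigenvector for $\theta_+$, and its norm is $c_1\phi_n(\lambda)/\sin\psi\le R\phi(\theta_+)$.

In both cases Assumption 1 holds, and $f_\omega=z_0e_0+z\sum_j\omega_je_j$ with $z_0$ independent of $\omega$.

Let $y=f_\omega(x)+\eta$, where $\eta$ is independent of $x$ and has density $\sigma^{-1}\cos^2(\pi\eta/(2\sigma))$ on $[-\sigma,\sigma]$. If $\sigma=0$, let $\eta=0$. This defines $\rho_\omega\in\mathcal P_{\phi,b}(\sigma)$.

*Step 3: neighboring hypotheses.* Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $\mathsf h$ bounds the total variation distance. Let $\omega,\omega'$ differ only in coordinate $j$. Then
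$$\mathsf h^2(\pi_\omega,\pi_{\omega'})=2u\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)^2\le4u\varepsilon^2.$$

On the common support, $f_\omega$ and $f_{\omega'}$ differ only at $x_j^\pm$. These points have total mass $2u$, and the difference there has size $\sqrt2z$. The square root of the noise density has a derivative with squared $L^2$ norm $\pi^2/(4\sigma^2)$. So at these points the label laws have $\mathsf h^2\le\min\{2,5z^2/\sigma^2\}$, read as $2$ when $\sigma=0$.

By the triangle inequality and subadditivity, the laws of the full data satisfy
$$\mathsf h^2(P_\omega,P_{\omega'})\le8nu\varepsilon^2+4mu\min\{2,5z^2/\sigma^2\}.$$
The first term is at most $2c_0\le\frac18$. If $\lambda=1/m$, the second is at most $8c_0\le\frac12$. Otherwise $\Psi_n(\lambda)=\sigma/\sqrt m$, so $z^2\le c_1^2\sigma^2/(m\lambda)$ and the second term is at most $20c_0c_1^2\le\frac12$. The total variation distance is thus at most $\sqrt{5/8}<\frac45$.

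*Step 4: conclusion.* Put $\hat z_j=(\hat f(x_j^+)-\hat f(x_j^-))/\sqrt2$. Let $\hat\omega_j=1$ if $\hat z_j\ge0$, and $\hat\omega_j=-1$ otherwise. Let $G$ be the number of $j$ with $\hat\omega_j\ne\omega_j$.

For uniformly distributed $\omega$, Step 3 shows that each sign is wrong with probability at least $\frac12(1-\frac45)=\frac1{10}$. So $E_\omega G\ge d/10$ for some $\omega$. Since $G\le d$, we get $P_\omega\{G\ge d/20\}\ge1/20$.

If $\hat f\in\mathcal H_K$, then $\hat z_j=\langle\hat f,e_j\rangle$, and (14) gives
$$\|T_\omega^s(\hat f-f_\omega)\|^2\ge(u/3)^{2s}\sum_j(\hat z_j-z\omega_j)^2\ge(u/3)^{2s}z^2G.$$
For $s=\frac12$ the same bound holds for any function $\hat f$, because each $x_j^\pm$ has mass at least $u/2$. Since $dz^2=c_1^2\phi_n(\lambda)^2$, the theorem follows with $c=c_1\sqrt{c_0/60}$. □

**Remark 2.4.** In each family above, $|y|\le R\phi(1)+\sigma$, and the marginals share a norm-compact support on which $K$ is continuous. Requiring bounded outputs and a Mercer kernel on a compact space, as in [1], therefore does not allow a better bound that is uniform over kernels.

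## 3 Parameter Choice Rules

For fixed $\delta$, Theorems 2.1 and 2.2 match whenever $\lambda_*\gtrsim\log m/m$. At smaller noise levels they differ by a power of $\log m$, which comes from (12).

To remove this factor we solve the two-penalty problem along a decreasing sequence of parameters. At each level the first penalty is centered at the previous solution. It can then be large enough to make the problem stable, while its bias shrinks from level to level.

**Algorithm 1 (Multilevel parameter choice).**

1. Put $\nu=2^{-2p-8}$ and $u_l=96\,\nu^{-2}2^l\lambda_*$. If $u_0>1$, return $f_0=0$. Otherwise let $J$ be the largest index with $u_J\le1$, and put $f_{J+1}=0$.
2. For $0\le l\le J$ reserve $m_l=\lfloor2^{-l-2}m\rfloor$ labeled pairs and $n_l=\lfloor2^{-l-2}n\rfloor$ further inputs, using fixed disjoint index sets. This takes at most $m/2+n/2\le n$ observations.
3. For $l=J,\dots,0$, form $B_l$ as in (8) from the $n_l$ inputs, with $\lambda=u_l$. Using the $m_l$ labeled pairs, compute
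$$f_l=\operatorname*{argmin}_{f\in\mathcal H_K}\Big\{\frac1{m_l}\sum_i(f(x_i)-y_i)^2+\nu^2u_l\|f-f_{l+1}\|^2+u_l\|B_lf\|^2\Big\}.$$
4. Return $f_0$.

When $\sigma=0$ we have $\lambda_*=1/m$, so the rule needs no prior information except $p$. The next proposition replaces operator concentration.

**Proposition 3.1.** *Let $(x_i,\xi_i)_{i=1}^k$ be i.i.d., with $x_i\sim\rho_X$, $\xi_i$ real and $E\xi^2<\infty$. Let $\Gamma\succeq\gamma I$ be a fixed bounded self-adjoint operator, where $12/k\le\gamma\le1$. Put*
$$D=T+\Gamma,\qquad\hat D=\frac1k\sum_iK_{x_i}\otimes K_{x_i}+\Gamma,\qquad W_i=\xi_iK_{x_i}-E[\xi K_x].$$
*Then, for every fixed $v\in\mathcal H_K$,*

$$E\|D^{1/2}\hat D^{-1}v\|^2\le4\|D^{-1/2}v\|^2,\tag{15}$$

$$E\Big\|D^{1/2}\hat D^{-1}\frac1k\sum_iW_i\Big\|^2\le\frac{24}kE\big[\xi^2\|D^{-1/2}K_x\|^2\big].\tag{16}$$

*Proof.* Add an independent copy $(x_0,\xi_0)$, and let $\ell_i(f)=f(x_i)^2+\langle f,\Gamma f\rangle-2\langle W_i,f\rangle$. The minimizer of $\sum_{i=1}^k\ell_i$ is $w=\hat D^{-1}\frac1k\sum_{i=1}^kW_i$. The left side of (16) is finite and equals $\mathcal E:=E\ell_0(w)$.

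Let $w^+$ minimize $\sum_{i=0}^k\ell_i$. The minimum is at most $0$, so exchangeability gives $E\ell_0(w^+)\le0$.

Put $g_0=\frac12\nabla\ell_0(w)=w(x_0)K_{x_0}+\Gamma w-W_0$. The normal equations give
$$w-w^+=(k\hat D+K_{x_0}\otimes K_{x_0}+\Gamma)^{-1}g_0.$$
By convexity of $\ell_0$ and $\hat D\succeq\Gamma\succeq\gamma I$,
$$\ell_0(w)-\ell_0(w^+)\le\frac2k\|\hat D^{-1/2}g_0\|^2\le\frac6k\Big(\frac{w(x_0)^2}\gamma+\langle w,\Gamma w\rangle+\|\hat D^{-1/2}W_0\|^2\Big).$$
In expectation the first two terms contribute at most $6\mathcal E/(k\gamma)\le\mathcal E/2$. Conditionally on $\hat D$, the mean of the last term is a variance, which is at most the second moment. Thus

$$\mathcal E\le\frac{12}kE\big[\xi_0^2\langle K_{x_0},\hat D^{-1}K_{x_0}\rangle\big]\le E\xi^2.\tag{17}$$

Apply (17) with $\xi=(D^{-1}v)(x)$. In this case $w=D^{-1}v-\hat D^{-1}v$ and $E\xi^2\le\|D^{-1/2}v\|^2$. The triangle inequality gives (15).

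By Cauchy–Schwarz, (15) implies $E\langle v,\hat D^{-1}v\rangle\le2\|D^{-1/2}v\|^2$. For general $\xi$, insert this in the first inequality of (17), conditionally on $(x_0,\xi_0)$. This proves (16). □

**Theorem 3.1.** *For all $m,n,\sigma$, all $\rho\in\mathcal P_{\phi,b}(\sigma)$ and all $0\le s\le\frac12$, the output of Algorithm 1 satisfies*
$$E\|L_K^s(f_0-f_\rho)\|_K^2\le C\lambda_*^{2s}\phi_n(\lambda_*)^2.$$
*Here Assumption 3 may be weakened to $E[\eta^2\mid x]\le\sigma^2$. Consequently, in the setting of Theorem 2.2,*

$$\inf_{\hat f}\sup_{\rho\in\mathcal P_{\phi,b}(\sigma)}\Big(E\|L_K^s(\hat f-f_\rho)\|_K^2\Big)^{1/2}\asymp\lambda_*^s\phi_n(\lambda_*),\tag{18}$$

*with constants independent of $m,n,\sigma$ and $s$.*

*Proof.* We use $\|f_\rho\|\le R\phi(1)\le R\lambda_*^{-p}\phi(\lambda_*)$. If $u_0>1$, then $\lambda_*>\nu^2/96$, and this already proves the upper bound.

Now let $u_0\le1$. For $l\le J$ we have $2^l\le m/96$. Hence

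$$m_l\ge2^{-l-3}m,\qquad n_l\ge2^{-l-3}n,\qquad n_lu_l\ge m_l\nu^2u_l\ge12.\tag{19}$$

Put $\Delta_l=f_l-f_\rho$ and $\mathcal E_l=E\|(T+\nu^2u_l)^{1/2}\Delta_l\|^2$. Fix $l\le J$, and write $u=u_l$, $B=B_l$, $\Gamma=\nu^2uI+uB^2$ and $D=T+\Gamma$. With $\hat D$ formed from the labeled batch of level $l$, the normal equation reads
$$\hat D\Delta_l=\frac1{m_l}\sum_i\eta_iK_{x_i}+\nu^2u\,\Delta_{l+1}-uB^2f_\rho.$$

This labeled batch, the operator $B$ and the error $\Delta_{l+1}$ are independent. Apply Proposition 3.1 conditionally on the last two, with $\gamma=\nu^2u$. Since $D\succeq T+\nu^2u$ and $\|D^{-1/2}B\|\le u^{-1/2}$,

$$\mathcal E_l\le\frac{72\sigma^2\mathcal N(\nu^2u)}{m_l}+12\nu^4u^2E\|D^{-1/2}\Delta_{l+1}\|^2+12u\,E\|Bf_\rho\|^2.\tag{20}$$

*First term.* By (4) and (19), it is at most $C2^l\sigma^2\lambda_*^{-1/b}/m\le C2^l\lambda_*\phi_n(\lambda_*)^2$.

*Second term.* For a fixed vector $v$, let $v'=\mathbf 1_{[0,\nu u]}(T)v$ and decompose $v=(v-v')+Bv'+(I-B)v'$. The first two parts satisfy
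$$\|D^{-1/2}(v-v')\|^2\le\frac{\|v\|^2}{\nu u},\qquad\|D^{-1/2}Bv'\|^2\le\frac{\|v\|^2}u.$$
For the third, use (9), $(I-B)^2\preceq I-B$ and $D\succeq\nu^2uI$:
$$E\|D^{-1/2}(I-B)v'\|^2\le\frac1{\nu^2u}\cdot\frac{\langle v',Tv'\rangle}{2u}\le\frac{\|v\|^2}{2\nu u}.$$
Hence $E\|D^{-1/2}v\|^2\le9\|v\|^2/(\nu u)$. By independence, the second term of (20) is at most $108\nu^3u\,E\|\Delta_{l+1}\|^2\le54\nu\,\mathcal E_{l+1}$.

*Third term.* Use (10) for the $n_l$ inputs, with $\lambda=u$ and $\mu=2pu$. Apply (16) with $\Gamma=\mu I$, $\gamma=u$ and $\xi=h_k(x)$. Since $\mu\|v\|^2\le\|(T+\mu)^{1/2}v\|^2$, each summand in (10) has mean square at most $24V(u)^2/n_l$. By (11), (6) and (19),
$$E\|Bf_\rho\|^2\le C\phi_{n_l}(u_l)^2\le C2^{2pl}\phi_n(\lambda_*)^2.$$

As $54\nu\le2^{-2p-2}$, these three estimates give
$$\mathcal E_l\le2^{-2p-2}\mathcal E_{l+1}+C2^{(2p+1)l}\lambda_*\phi_n(\lambda_*)^2.$$
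The numbers $a_l=2^{-(2p+1)l}\mathcal E_l/(\lambda_*\phi_n(\lambda_*)^2)$ therefore satisfy $a_l\le\frac12a_{l+1}+C$.

At the initial level, $\mathcal E_{J+1}\le2\|f_\rho\|^2\le2R^2\lambda_*^{-2p}\phi(\lambda_*)^2$. Also $u_{J+1}>1$ gives $1/\lambda_*\le C2^{J+1}$. Thus $a_{J+1}\le C$, and the recursion yields $a_0\le C$.

Since $\nu^2u_0\ge\lambda_*$, the upper bound follows from (7). Together with Theorem 2.2 it gives (18). □

## 4 Realization for Hölder Source Conditions

We now evaluate (18) for $\phi(t)=t^r$ and compare supervised with semi-supervised learning.

**Corollary 4.1.** *Let $\phi(t)=t^r$ with $r>\frac12$, and put $q=(1-\frac1b)(\min\{r,1\}-\frac12)$. The minimax rate (18) equals*

$$\max\Bigg\{\Big(\frac{\sigma^2}m\Big)^{\frac{b(r+s)}{2br+b+1}},\ \ m^{-(r+s)},\ \ \frac1{\sqrt n}\Big(\frac{n\sigma^2}m\Big)^{\frac{b(q+s)}{2bq+b+1}},\ \ \frac{m^{-(q+s)}}{\sqrt n}\Bigg\}.\tag{21}$$

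*For $0<r\le\frac12$ it is the maximum of the first two terms.*

*Proof.* Let $1/n\le u\le1$ and $w=u^{1-1/b}$, and consider $t^{r-1}\min\{t,w\}^{1/2}$ on $[1/n,1]$. For $r\le\frac12$ it is nonincreasing, which gives $\phi_n(u)=u^r$. For $\frac12<r\le1$ it is maximal at $t=w$, and for $r\ge1$ at $t=1$. So for $r>\frac12$,
$$\phi_n(u)=\max\{u^r,\ u^q/\sqrt n\}.$$

It follows that $\lambda_*=\max\{1/m,\min\{\lambda',\lambda''\}\}$, where
$$\lambda'=(\sigma^2/m)^{\frac b{2br+b+1}},\qquad\lambda''=(n\sigma^2/m)^{\frac b{2bq+b+1}}.$$

The function $u^s\max\{u^r,u^q/\sqrt n\}$ is increasing. Its value at $1/m$ is the larger of the second and fourth terms of (21). For $\sigma>0$, its value at $u=\min\{\lambda',\lambda''\}$ is $\sigma m^{-1/2}u^{s-\frac12-\frac1{2b}}$. The exponent is negative, so this is the larger of the first and third terms. The case $r\le\frac12$ is the same computation with $\lambda'$ alone. □

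**Remark 4.1.** For $r\le\frac12$, unlabeled data never change the minimax rate. For $r>\frac12$ put $\lambda_\infty=\max\{1/m,\lambda'\}$ and $n_0=\lambda_\infty^{-2(r-q)}$. The rate with unlimited unlabeled data is $\lambda_\infty^{r+s}$, and it is attained up to constants if and only if $n\gtrsim n_0$. Indeed, $n\ge n_0$ gives $\phi_n(\lambda_\infty)=\lambda_\infty^r$, while $\lambda_*\le\lambda_\infty$. If $n<n_0$, the third or fourth term of (21) exceeds $\lambda_\infty^{r+s}$ by a positive power of $n_0/n$.

Table 1 is computed from (21). Each of the four terms dominates in at least one entry.

| | $n=m$ | $n=m^2$ | $n=m^4$ |
|---|---|---|---|
| $\sigma=1$ | $m^{-5/11}$ | $m^{-5/11}$ | $m^{-5/11}$ |
| $\sigma=m^{-1/2}$ | $m^{-7/8}$ | $m^{-10/11}$ | $m^{-10/11}$ |
| $\sigma=m^{-2}$ | $m^{-5/4}$ | $m^{-7/4}$ | $m^{-25/11}$ |
| $\sigma=0$ | $m^{-5/4}$ | $m^{-7/4}$ | $m^{-5/2}$ |

Table 1: Minimax $L^2$ error for $b=2$ and $r=2$.

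The column $n=m$ is a lower bound for every method that ignores the unlabeled inputs. This includes single-penalty regularization with any parameter choice rule.

## 5 Conclusion

Under a general source condition and polynomial eigenvalue decay, the worst-case minimax error over bounded kernels is of order $\lambda_*^s\phi_n(\lambda_*)$, for every number of labels, number of inputs and noise level. The rate of [1] is the case of a fixed noise level. At low noise, a second penalty built from unlabeled inputs can beat every supervised estimator by a power of $m$. For Hölder source conditions, the number of inputs needed for the full gain is determined up to constants.

Our second penalty is a spectral function of the empirical integral operator, and our parameter choice is a priori when $\sigma>0$. We leave open whether a graph Laplacian with nonnegative weights, or a fully data-driven rule, can attain (18).
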